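\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\def\id{\mathrm{id}} \def\rd{\mathrm{d}} \def\re{\mathrm{e}} \def\rT{\mathrm{T}}
\def\mC{\mathbb{C}} \def\bE{\mathbf{E}} \def\ox{\otimes}
\def\fM{\mathfrak{M}} \def\fH{\mathfrak{H}} \def\fF{\mathfrak{F}} \def\fT{\mathfrak{T}}
\def\fL{\mathfrak{L}} \def\fp{\mathfrak{p}} \def\fg{\mathfrak{g}} \def\fs{\mathfrak{s}} \def\fh{\mathfrak{h}}
\def\cG{\mathcal{G}} \def\cQ{\mathcal{Q}} \def\cV{\mathcal{V}} \def\cW{\mathcal{W}} \def\cK{\mathcal{K}}
\def\cT{\mathcal{T}} \def\cP{\mathcal{P}} \def\cR{\mathcal{R}} \def\cD{\mathcal{D}} \def\cL{\mathcal{L}}

\title{Quantised Residual Commutation Relations for Irreducibly Coupled Finite-Level Systems in Nondegenerate Quantum Noise}
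\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the two-point commutation structure survives at large times in a $d$-level system governed by a quasilinear Hudson-Parthasarathy equation. The commutators between the current and initial system variables are measured by a normalised mean square $C(t)$. The noise is assumed to be nondegenerate, as it is at any positive temperature. If only scalars commute with the system-field coupling operators, we prove that $C(t)$ converges exponentially to $1-1/r^2$, where $r$ is an integer dividing $d$. The limit is thus confined to the values $0,3/4,8/9,\ldots$, whatever the Hamiltonian, coupling strength and temperature. The integer $r$ is the largest total dimension of the unital stages in a series decomposition of the system. It also fixes the capacity of such a system as a memory: starting from the maximally mixed state, exactly $d/r$ levels can be written from the input field with arbitrarily high fidelity. Under the weaker assumption that only scalars commute with the Hamiltonian and coupling operators together, we show that the limit exists, does not depend on the temperature, and is either zero or at least $1/2$.
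\end{abstract}

\section{Introduction}

The dynamic variables of a quantum system do not commute with one another, nor with their own past values. In an isolated finite-level system, the evolution only rotates the algebra of observables, so that the commutators between the current and initial variables keep their overall size forever. An environment can change this. The current variables of an open system are functions of both the initial variables and the incoming noise. If the dependence on the former fades, the present of the system becomes classical with respect to its past.

Vladimirov and Petersen \cite{VP} proposed to measure decoherence by the decay of these two-point commutation relations (CCRs). They considered finite-level systems, for which the Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) \cite{HP} are quasilinear \cite{VP2}. They showed that the mean values of the commutators decay if the dynamics matrix $A$ is Hurwitz, and that the second moments decay if a certain operator $\Lambda$ is Hurwitz. Only the second property makes the commutators themselves small. For example, a depolarised qubit undergoes random rotations, which average the commutators to zero without shrinking them. This leaves two questions: which systems have a Hurwitz $\Lambda$, and what remains of the CCRs in the others?

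The first question is a continuous-time form of asymptotic completeness, introduced by K\"ummerer and Maassen \cite{KM} for quantum Markov chains. Given faithful stationary states, that property is equivalent to the ergodicity of an extended transition operator \cite{G04,GKL}, and to the possibility of preparing every state of the system through its input \cite{GHK}; see also \cite{BG}. These criteria test a given system and do not describe the possible sizes of the defect when the test fails. The second question concerns the plateau of an out-of-time-order correlator. Exponential saturation of such correlators in weakly coupled open systems was found in \cite{SGG}, with explicit results for two levels. Plateaus fixed by algebraic data are known in rational conformal field theory \cite{CNV}.

We answer both questions for $d$-level systems under two assumptions: the noise is nondegenerate, and only scalars commute with the coupling operators. Both follow from the hypotheses of Spohn's theorem on the approach to equilibrium \cite{S}, and neither restricts the Hamiltonian or the coupling strength. For a normalised mean square $C(t)$ of the two-point commutators, with $C(0)=1-1/d^2$, the main result is
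\[
 \lim_{t\to+\infty}C(t)=1-\frac1{r^2},\qquad r\ \text{a divisor of}\ d .
\]
The system therefore retains exactly as much noncommutativity as an $r$-level system has at time zero. The integer $r$ comes from a factorisation $\mC^d=\mC^{d/r}\ox\mC^r$. The first factor can be written from the field, while the second cannot be affected if the system starts in the maximally mixed state. This factorisation is a nonlinear relative of the quantum Kalman decomposition \cite{ZGPG}. It differs from the separation of decoherence-free variables \cite{GZP}, since both factors are coupled to the field.

Several ingredients are borrowed. Lemma~\ref{lem:forget} adapts the extended transition operator of \cite{G04,GKL}. Theorem~\ref{th:limit} was suggested by the index theory of subfactors \cite{J,PP}, which Gohm \cite{G05} related to such operators, although no result of that theory is used. Normal forms of generators with an invariant subalgebra are known in greater generality \cite{HC}. The Lie algebraic identity in Lemma~\ref{lem:cool} goes back to Kostant \cite{K}, and the averaging in Section~\ref{sec:write} is dynamical decoupling \cite{VKL}.

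The remaining sections have the following layout. Section~\ref{sec:sys} describes the systems and the assumptions. Section~\ref{sec:limit} expresses the limit of $C(t)$ through a completely positive map. Section~\ref{sec:series} defines $r$ in terms of series connections. Section~\ref{sec:cool} provides a cooling lemma for simple Lie algebras, and Section~\ref{sec:graph} propagates its effect along feedback loops. Section~\ref{sec:quant} proves the quantisation law. Section~\ref{sec:write} computes the memory capacity. Section~\ref{sec:cases} discusses particular systems, and Section~\ref{sec:conc} concludes.

\section{Quasilinear systems and their invariant subspaces}\label{sec:sys}

We use the model of \cite{VP} for the algebra $\fM$ of all operators on $\mC^d$, $d\geq2$. The system variables are initially a basis $X_1,\ldots,X_{d^2-1}$ of the traceless Hermitian matrices. The system $(H,L)$ has a Hermitian Hamiltonian $H$ and a column $L$ of an even number $m$ of Hermitian coupling operators $L_k$. The field is a quantum Wiener process $W$ on a Fock space $\fF$ with vacuum vector $\Upsilon$, and
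\[
 \rd W\rd W^\rT=\Omega\,\rd t,\qquad \Omega:=I_m+iJ,\qquad
 J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\]
The unitary evolution on $\mC^d\ox\fF$ is given by
\[
 \rd U=-\big((iH+\tfrac12L^\rT\Omega L)\rd t+iL^\rT\rd W\big)U,\qquad U(0)=I .
\]
For $\xi\in\fM$, the operator $\xi(t):=U(t)^\dagger\xi U(t)$ satisfies
\begin{equation}\label{flow}
 \rd\xi(t)=(\cG\xi)(t)\rd t+\sum_k(\delta_k\xi)(t)\rd W_k,\qquad \delta_k:=i\ad L_k ,
\end{equation}
where $\ad P:=[P,\cdot]$. In terms of the jump operators $c_l:=L_l+iL_{l+m/2}$, $l\leq m/2$, the generator is
\begin{equation}\label{gen}
 \cG=i\ad H+\sum_l\big(c_l^\dagger(\cdot)c_l-\tfrac12\{c_l^\dagger c_l,\cdot\}\big)
 =\tfrac12\sum_k\delta_k^2+i(\ad H+\cQ_w),
\end{equation}
with $w:=\sum_{j<k}J_{jk}L_j\wedge L_k$. Here and below, $\cQ$ and $\beta$ are the linear maps defined on bivectors by
\[
 \cQ_{P\wedge Q}\xi:=P\xi Q-Q\xi P-\tfrac12\{[P,Q],\xi\},\qquad \beta(P\wedge Q):=[P,Q].
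\]
Since $\cQ_{P\wedge I}=\ad P$, the scalar parts of $L_k$ can be absorbed into the Hamiltonian without changing (\ref{flow}). We therefore take $H$ and $L_k$ traceless.

The quasilinear QSDE of \cite{VP} has the drift $\cG X=AX+b$. We call the system \emph{unital} if $\cG$ has traceless range, that is, if the maximally mixed state is invariant. As $\Tr\cG\xi=-2i\Tr(\beta(w)\xi)$, this is equivalent to $b=0$ and to $\beta(w)=L^\rT JL=0$. The following conditions will be used.
\begin{itemize}
\item[(I)] Only scalars commute with all of $H,L_1,\ldots,L_m$.
\item[(S)] Only scalars commute with all of $L_1,\ldots,L_m$ (\emph{irreducible coupling}).
\item[(N)] The complex Lie algebra generated by the $c_l$ contains every $L_k$ (\emph{nondegenerate noise}).
\end{itemize}
Condition (N) holds if the span of the jump operators is \emph{self-adjoint}, meaning that it is closed under $\dagger$. A thermal field has the Ito matrix $\theta I_m+iJ$ with $\theta>1$. It is realised by appending vacuum channels with the jump operators $\sqrt{\theta-1}\,L_k$. This secures (N) and changes neither $w$ nor the span of the $L_k$.

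A subspace of $\fM$ is called \emph{invariant} if it is preserved by $\cG$ and all $\delta_k$. Let $\cV$ be the largest invariant subspace consisting of traceless matrices. It is self-adjoint. Objects associated with the \emph{reversed} system $(-H,L)$ are marked with a check, as in $\check\cG$, $\check U$, $\check\cV$.

Linear maps and functionals on $\fM$, including the trace, are applied to operators on $\mC^d\ox\fF$ through the first factor. Thus $f(\xi(t))$ is a field operator for every functional $f$.

\begin{lemma}\label{lem:trace}
If $\xi\in\cV$ and $\eta\in\check\cV$, then $\Tr(U^\dagger\xi U)=0$ and $\Tr(U\eta U^\dagger)=0$ at all times.
\end{lemma}
\begin{proof}
By (\ref{flow}), the processes $\Tr\xi(t)$, with $\xi\in\cV$, satisfy a closed homogeneous system of linear QSDEs with zero initial values, and hence vanish. The Ito formula for $\zeta:=U\eta U^\dagger$ gives $\rd\zeta=\check\cG(\zeta)\rd t-\sum_k\delta_k(\zeta)\rd W_k$. The same argument therefore applies to the processes $f(\zeta)$, where $f$ ranges over the functionals which vanish on $\check\cV$. The trace is one of them.
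\end{proof}

Second moments are also obtained from the Ito formula. For any functionals $f,g$,
\begin{equation}\label{two}
 \langle\Upsilon,f(\xi(t))g(\eta(t))\Upsilon\rangle=(f\ox g)\re^{t\cK}(\xi\ox\eta),\qquad
 \cK:=\cG\ox\id+\id\ox\cG+\sum_{j,k}\Omega_{jk}\delta_j\ox\delta_k .
\end{equation}
The entries of the time-ordered exponential in \cite{VP} are the operators $f(X_j(t))$ with $f(I)=0$. Accordingly, their operator $\Lambda$ is the transpose of the map induced by $\cK$ on $(\fM/\mC I)^{\ox2}$.

\section{Large-time limit of the mean square CCRs}\label{sec:limit}

Throughout this section, we assume (I) and (N), which then also hold for the reversed system. We will twice use the following fact about operators on a finite-dimensional Hilbert space:
\begin{equation}\label{ker}
 Z\succcurlyeq0,\quad K^*Z+ZK+\sum_lB_l^*ZB_l=0
 \quad\Longrightarrow\quad K\ \text{and all}\ B_l\ \text{preserve}\ \ker Z .
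\end{equation}
Indeed, evaluating the quadratic form at $x\in\ker Z$ gives $ZB_lx=0$, and then $ZKx=0$.

\begin{lemma}\label{lem:rho}
The system has a unique invariant state $\rho$. It is positive definite and annihilates $\cV$, and $\ker\cG=\mC I$. Every invariant subspace which does not contain $I$ lies in $\cV$.
\end{lemma}
\begin{proof}
By (\ref{ker}), the kernel of an invariant density matrix is preserved by the $c_l^\dagger$ and by $iH-\frac12\sum_lc_l^\dagger c_l$. By (N), it is preserved by the $L_k$ and $H$, so that it is zero by (I). The line through two distinct invariant states would contain a singular one, and hence $\rho$ is unique. The time averages of $\re^{t\cG}\xi$ therefore converge to $\Tr(\rho\xi)I$. This gives $\ker\cG=\mC I$ and shows that $\rho$ annihilates every invariant subspace without $I$.

The sum $\cV'$ of all such subspaces is thus another one, and it is self-adjoint. Let $\pi=\pi^\dagger$ be the orthogonal projection of $I$ onto $\cV'$ in the Frobenius inner product. The $\delta_k$ are skew-adjoint and so commute with this projection, whence $[L_k,\pi]=0$. Consequently,
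\[
 \cG\pi=i[H,\pi]\in\cV',\qquad
 \cG^*(I-\pi)=i[H,\pi]+\sum_l[c_l,c_l^\dagger](I-\pi)\perp\cV'.
\]
The last sum commutes with $\pi$ and is therefore orthogonal to $[H,\pi]$. Hence $[H,\pi]=0$. By (I), $\pi$ is a scalar in $\cV'$, that is, $\pi=0$. Thus $\cV'$ is traceless and equals $\cV$.
\end{proof}

\begin{lemma}\label{lem:forget}
If a functional $f$ vanishes on $\mC I+\cV$, then $\|f(\xi(t))\Upsilon\|\to0$ exponentially for every $\xi\in\fM$.
\end{lemma}
\begin{proof}
Give $\fM$ the inner product $\langle\xi,\eta\rangle:=\Tr(\rho\xi^\dagger\eta)$, and put $B_l:=i\ad c_l$. The map $\cL(Z):=\cG^*Z+Z\cG+\sum_lB_l^*ZB_l$ generates a positive semigroup on the operators on $\fM$. The invariance of $\rho$ gives $\cL(\id)=0$. By (\ref{two}),
\[
 \|f(\xi(t))\Upsilon\|^2=\langle\xi,\re^{t\cL}(F)\xi\rangle,\qquad\text{where}\quad\langle\xi,F\xi\rangle:=|f(\xi)|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $(\mC I+\cV)^\perp$, so that $F$ is bounded by a multiple of $\Pi$. Since $\mC I+\cV$ is invariant, $\cL$ preserves the operators with $Z=\Pi Z\Pi$. Hence $\re^{t\cL}(\Pi)\preccurlyeq\Pi$, and this family decreases to some $Z\succcurlyeq0$ with $\cL(Z)=0$.

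Suppose $Z\neq0$, and apply (\ref{ker}) to $\|Z\|\id-Z$. The top eigenspace of $Z$ is then preserved by $\cG$ and the $B_l$, and so is invariant by (N). It is nonzero and orthogonal to $\mC I+\cV$, which contradicts Lemma~\ref{lem:rho}. Thus $Z=0$. The convergence is exponential because $\cL$ acts on a finite-dimensional space.
\end{proof}

Let $S_1,\ldots,S_{d^2}$ be a Frobenius orthonormal basis of $\fM$, and put $\xi_a:=S_a\rho^{-1/2}$ and $\eta_a:=\rho^{1/2}S_a$. With $\bE$ the expectation over $\rho$ and the vacuum, and $|\zeta|^2:=\zeta^\dagger\zeta$, we define
\begin{equation}\label{C}
 C(t):=\frac1{2d^2}\sum_{a,b}\bE\big|[\xi_a(t),\eta_b(0)]\big|^2 .
\end{equation}
Up to positive factors independent of $t$, this bounds $\sum_{j,k}\bE|[X_j(t),X_k(0)]|^2$ from above and below. Let $\cR(\zeta):=I\ox\Tr(\rho\zeta)$. The identity $\sum_aS_a^\dagger\zeta S_a=I\ox\Tr\zeta$ gives
\begin{equation}\label{sums}
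 \sum_b\eta_b^\dagger\zeta\eta_b=\cR(\zeta),\qquad
 \sum_a\xi_a(t)^\dagger\zeta\xi_a(t)=U^\dagger\big(\rho^{-1}\ox\Tr(U\zeta U^\dagger)\big)U .
\end{equation}
The first of these yields $\sum_b\bE|[\zeta,\eta_b]|^2=2\bE|\zeta|^2-2\bE(\zeta^\dagger\cR(\zeta))$, and the second yields $\sum_a\bE|\xi_a(t)|^2=d^2$. Therefore,
\begin{equation}\label{C2}
 C(t)=1-\frac1{d^2}\sum_a\bE\big(\xi_a(t)^\dagger\cR(\xi_a(t))\big)
 =1-\frac1{d^2}\sum_a\bE|\cR(\xi_a(t))|^2 .
\end{equation}
In particular, $C(0)=1-1/d^2$.

\begin{theorem}\label{th:limit}
Under (I) and (N), there is a map $\cT$ on $\fM$ such that
\begin{equation}\label{cert}
 \cT\xi=p\,\xi+\sum_\nu\pi_\nu^\dagger\xi\pi_\nu,\qquad p\geq0,\quad\pi_\nu\in\check\cV,\qquad \cT I=I,\qquad\cT\cV=0 .
\end{equation}
For any such map, $C(t)\to1-p$ exponentially. The limit is zero if $\cV=0$, and is at least $1/2$ otherwise.
\end{theorem}
\begin{proof}
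Identify $\xi\ox\eta$ with the map $\zeta\mapsto\xi\zeta\eta$, and put $\cT_t:=\re^{t\check\cK}(\frac1d\sum_aS_a^\dagger\ox S_a)$. By (\ref{two}), $\cT_t\zeta$ is the partial vacuum expectation of
\[
 \frac1d\sum_a\check S_a(t)^\dagger\zeta\check S_a(t)
 =\frac1d\check U^\dagger\big(I\ox\Tr(\check U\zeta\check U^\dagger)\big)\check U .
\]
Thus $\cT_t$ is completely positive and fixes $I$. It annihilates $\cV$ by Lemma~\ref{lem:trace} for the reversed system. Since $\cT_t$ is bounded, its time averages converge to a map $\cT\in\ker\check\cK$ with the same three properties.

By Lemma~\ref{lem:forget} and the Cauchy-Schwarz inequality, $\cT\in(\mC I\oplus\check\cV)^{\ox2}$. The four summands of this space are preserved by $\check\cK$. The components $I\ox\eta$ and $\eta\ox I$ of $\cT$, with $\eta\in\check\cV$, therefore satisfy $\check\cG\eta=0$ and vanish by Lemma~\ref{lem:rho}. Diagonalising the remaining positive semi-definite coefficient matrix gives (\ref{cert}).

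Now let $\cT$ be any map satisfying (\ref{cert}). By Lemma~\ref{lem:trace}, the second sum in (\ref{sums}) vanishes for $\zeta=\pi_\nu^\dagger$. Hence, at every time,
\[
 \sum_a\bE\big(\xi_a(t)^\dagger\cT(\xi_a(t))\big)=p\sum_a\bE|\xi_a(t)|^2=pd^2 .
\]
The map $\cT-\cR$ vanishes on $\mC I+\cV$. By Lemma~\ref{lem:forget}, replacing $\cT$ with $\cR$ changes the left-hand side by an exponentially small amount. In view of (\ref{C2}), $C(t)\to1-p$ exponentially.

If $\cV=0$, we can take $\cT=\id$. If $0\neq\xi\in\cV$, then $p\|\xi\|=\|\sum_\nu\pi_\nu^\dagger\xi\pi_\nu\|\leq(1-p)\|\xi\|$ in the operator norm, because $\sum_\nu\pi_\nu^\dagger\pi_\nu=(1-p)I$. Hence $p\leq1/2$.
\end{proof}

The subspaces $\cV$ and $\check\cV$ do not change when the vacuum is replaced with a thermal field. The limit is therefore independent of the temperature, although $\rho$ is not. Also, since the moments (\ref{two}) are bounded, the spectral abscissa of $\Lambda$ is negative if $\cV=0$ and zero otherwise.

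\section{Series connections and unital stages}\label{sec:series}

Let $\mC^d=\fH_1\ox\ldots\ox\fH_N$, with all factors of dimension at least two, and let $\fM_s$ be the algebra of the $s$th factor. The system is the \emph{series connection} \cite{GJ} of \emph{stages} $(H_s,L^{(s)})$ on these factors if
\begin{equation}\label{series}
 L=\sum_sL^{(s)},\qquad H=\sum_sH_s+\sum_{s<s'}L^{(s')\rT}JL^{(s)} .
\end{equation}
The output field of each stage is then the input of the next one. We group the factors as
\begin{equation}\label{split}
 \mC^d=\fH_\bullet\ox\fH_\circ,
\end{equation}
where $\fH_\circ$ collects the unital stages and $\fH_\bullet$ the others. The corresponding algebras are $\fM_\circ$ and $\fM_\bullet$. We define
\begin{equation}\label{r}
 r:=\max\dim\fH_\circ ,
\end{equation}
where the maximum is over all series decompositions of the system, including the one with $N=1$. This integer divides $d$.

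\begin{lemma}\label{lem:series}
In any series decomposition, the subspace $\cV_s$ of each stage, considered as a system on its own, lies in $\cV$. The traceless elements of $\fM_\circ$ lie in $\cV\cap\check\cV$.
\end{lemma}
\begin{proof}
For commuting $P$ and $Q$,
\begin{equation}\label{casc}
 \cQ_{P\wedge Q}-\ad(PQ)=-\{P,[Q,\cdot]\}.
\end{equation}
Hence, in terms of the generators $\cG_s$ of the stages,
\begin{equation}\label{Gseries}
 \cG=\sum_s\cG_s-i\sum_{s<s'}\sum_{j,k}J_{jk}\{L_j^{(s)},[L_k^{(s')},\cdot]\}.
\end{equation}
It follows that the traceless subspace $\fM_1\ox\ldots\ox\fM_{s-1}\ox\cV_s\ox I$ is invariant. For a unital stage, $\cV_s$ consists of all traceless elements of $\fM_s$. The sum of these subspaces over the unital stages thus contains the traceless part of $\fM_\circ$. Finally, $(-H,L)$ is the series connection of the stages $(-H_s,L^{(s)})$ in the opposite order, and the same stages are unital.
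\end{proof}

Our aim is a converse: under (S), some series decomposition has $\cV\perp\fM_\bullet$. Orthogonality refers to the Frobenius inner product from now on.

\section{Cooling in a simple Lie algebra}\label{sec:cool}

We use standard representation theory \cite{H}. A self-adjoint complex Lie algebra $\fg$ of traceless matrices, which acts irreducibly, is semisimple. Its simple ideals are self-adjoint, and the space is a tensor product of irreducible modules over them. We also need the following observation.
\begin{itemize}
\item[(O)] Suppose the space is written as $\fh'\ox\fh''$ so that every $P\in\fg$ equals $P'\ox I+I\ox P''$ with traceless $P',P''$. Then each simple ideal acts on only one of the two factors.
\end{itemize}
Otherwise, for an orthonormal Hermitian basis $P_k$ of that ideal, $\sum_kP_k'\ox P_k''$ would be a nonzero traceless operator commuting with $\fg$.

For the rest of this section, $\fs$ is such an algebra on a space $\fh$ and is simple. Let $G$ be the compact group generated by its skew-Hermitian elements. Fix a self-adjoint Cartan subalgebra, positive root vectors $e_\alpha$ with $\Tr(e_\alpha e_\alpha^\dagger)=1$, and a unit highest weight vector $\psi$.

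\begin{lemma}\label{lem:simple}
{\rm(a)} A nonzero self-adjoint subspace of traceless operators, which is preserved by $\ad\fs$, generates the algebra $\End\fh$.
{\rm(b)} A self-adjoint Lie algebra of traceless operators, which contains $\fs$, is simple.
{\rm(c)} The projections onto the vectors $g\psi$, $g\in G$, span $\End\fh$.
\end{lemma}
\begin{proof}
(a) The connected group $G$ normalises the generated algebra and so fixes its central projections. By irreducibility, the algebra is $\End\fh'\ox I$ for a factorisation $\fh=\fh'\ox\fh''$ with $\dim\fh'>1$. Its derivations are inner, so that (O) applies and gives $\dim\fh''=1$.

(b) By (a), two simple ideals of the larger algebra cannot commute.

(c) The span is an $\fs$-module containing $\psi\psi^\dagger$. Since $\psi^\dagger e_\alpha^\dagger=0$, the lowering operators produce all of $\fh\psi^\dagger$. The vectors $\chi$ for which the span contains $\fh\chi^\dagger$ form a nonzero submodule, which is therefore $\fh$.
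\end{proof}

A \emph{slice} over a tensor factor is a map $\xi\ox\eta\mapsto f(\xi)I\ox\eta$, where $f$ is a linear functional on the operators of that factor.

\begin{lemma}\label{lem:cool}
Let $\cW$ be a self-adjoint subspace of operators on $\fh\ox\fh'$. Suppose it is preserved by $\ad\fs$ and by a map $\ad Z+\cQ_a$, where $Z\in\End\fh$, $a\in\bigwedge^2\fs$ and $\beta(a)\neq0$. Then $\cW$ is preserved by all slices over $\fh$.
\end{lemma}
\begin{proof}
The bivectors $a$ for which some $\ad Z+\cQ_a$ preserves $\cW$ form an $\fs$-module. This module is preserved by the map $P\wedge Q\mapsto\sum_k[P_k,P]\wedge[P_k,Q]$, which differs from half the Casimir operator by a scalar. Extend the form $(P,Q):=\Tr(PQ)$ to bivectors by the determinant rule. The pairing of the last sum with $R\wedge S$ is
\[
 ([P,R],[Q,S])-([P,S],[Q,R])=([P,Q],[R,S]),
\]
by the Jacobi identity. The map is therefore $\beta^\rT\beta$. As $\fs$ is simple and $\beta(a)\neq0$, the module contains $\beta^\rT\fs$. In particular, it contains
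\[
 \beta^\rT x=\sum_{\alpha>0}\alpha(x)\,e_\alpha^\dagger\wedge e_\alpha ,
\]
where $x$ is a Hermitian Cartan element with $\alpha(x)>0$ for all positive roots. For any $e$,
\[
 \cQ_{e^\dagger\wedge e}-\tfrac12(\ad e\ad e^\dagger+\ad e^\dagger\ad e)=2e^\dagger(\cdot)e-\{e^\dagger e,\cdot\}.
\]
Hence, for some $Z'$, the subspace $\cW$ is preserved by
\[
 \mathcal{C}:=\ad Z'+\sum_{\alpha>0}\alpha(x)\big(2e_\alpha^\dagger(\cdot)e_\alpha-\{e_\alpha^\dagger e_\alpha,\cdot\}\big).
\]
Averaging over conjugation by $\re^{isx}$, we can assume that $[Z',x]=0$. Averaging $\mathcal{C}$ with the map $\xi\mapsto(\mathcal{C}\xi^\dagger)^\dagger$, we can also assume that $Z'$ is skew-Hermitian.

Then $\mathcal{C}$ is a Lindblad generator, and $\mathcal{C}x=2\sum_{\alpha>0}\alpha(x)^2e_\alpha^\dagger e_\alpha$. This operator is positive semi-definite with kernel $\mC\psi$, so that $\psi\psi^\dagger$ is the only invariant state. The time averages of $\re^{t\mathcal{C}}$ thus converge to the slice by this state. Composing it with conjugations by $G$ and using Lemma~\ref{lem:simple}(c), we obtain all slices.
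\end{proof}

\section{Erasure along feedback loops}\label{sec:graph}

Assume (S). Let $\fT$ be the algebra of all linear maps on $\fM$ which preserve $\cV$, and let $\fp$ consist of the traceless $P$ with $\ad P\in\fT$. This self-adjoint Lie algebra contains the $L_k$ and is therefore irreducible. Write
\[
 \fp=\bigoplus_v\fp_v,\qquad\mC^d=\bigotimes_v\fH_v,
\]
where the simple ideal $\fp_v$, with compact group $G_v$, acts irreducibly on $\fH_v$. We refer to the indices $v$ as \emph{vertices}. For a set $S$ of vertices, $\fM_S$ denotes the algebra of the corresponding factor, and $\cT_S$ denotes the slice over it by the normalised trace. The map $\cT_v$ is the average over $G_v$, so that both $\cT_v$ and $\cP_v:=\id-\cT_v$ belong to $\fT$.

The pairs $(Z,a)$, with $Z$ traceless and $a\in\bigwedge^2\fp$, for which $\ad Z+\cQ_a\in\fT$, form a $\fp$-module $\fL$. It contains $(H,w)$ by (\ref{gen}) and is closed under the conjugation $(Z,P\wedge Q)\mapsto(Z^\dagger,P^\dagger\wedge Q^\dagger)$. We have $\fL=\bigoplus_S\fL_S$, where the elements of $\fL_S$ are fixed by $G_v$ for $v\notin S$ and have zero average over $G_v$ for $v\in S$.

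In $\bigwedge^2\fp$, only the summands $\bigwedge^2\fp_v$, with $S=\{v\}$, and the irreducible summands $\fp_u\ox\fp_v$, with $S=\{u,v\}$, occur. Also, $(Z,0)\in\fL$ means that $Z\in\fp$. Hence, for $|S|\geq2$, an element of $\fL_S$ is determined by its bivector. It follows that $\fL_S=0$ for $|S|\geq3$, and that
\begin{equation}\label{twobody}
 (H,w)=\sum_v(H_v,w_v)+\sum_{\{u,v\}}(H_{uv},w_{uv}),
\end{equation}
with each term in the corresponding $\fL_S$.

If $\fL_{\{u,v\}}\neq0$, it is the graph of an equivariant bilinear map $h:\fp_u\times\fp_v\to\fM_u\ox\fM_v$ with $h(P,Q)^\dagger=h(P^\dagger,Q^\dagger)$. We then put
\[
 \cD_{PQ}:=\ad h(P,Q)+\cQ_{P\wedge Q}\in\fT,\qquad K_\pm(P,Q):=h(P,Q)\pm PQ .
\]
Direct calculation gives
\begin{gather}
\label{ports}
 \cD_{PQ}\xi=\begin{cases}[K_-(P,Q),\xi]&\text{if $\xi$ commutes with $\fM_u$},\\
 [K_+(P,Q),\xi]&\text{if $\xi$ commutes with $\fM_v$},\end{cases}\\
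\label{leibniz}
 \cD_{PQ}(\xi\eta)=(\cD_{PQ}\xi)\eta+\xi\cD_{PQ}\eta+[P,\xi][\eta,Q]-[Q,\xi][\eta,P].
\end{gather}
We draw an edge $u\to v$ if $K_-\neq0$, and an edge $v\to u$ if $K_+\neq0$. This rule does not depend on the order of $u$ and $v$. An edge is \emph{one-way} if the opposite edge is absent.

The slices over $v$ of the values of $K_\pm$ are called its \emph{$u$-legs}, and the $v$-legs are defined likewise. Their span is traceless, self-adjoint and preserved by $\ad\fp_u$. By Lemma~\ref{lem:simple}(a), the $u$-legs of a nonzero $K_\pm$ generate $\fM_u$, and its $v$-legs generate $\fM_v$. Note also that an $\fM_v$-bimodule is preserved by all slices over $v$.

\begin{lemma}\label{lem:mult}
Let $u\to v$.
{\rm(a)} If the edge is one-way, then $\xi\mapsto Z(\cP_v\xi)Z'$ belongs to $\fT$ for all $Z,Z'\in\fM_u$.
{\rm(b)} If an $\fM_v$-bimodule $\cW\subset\fM$ is preserved by $\ad\fp_u$ and all $\cD_{PQ}$, then it is an $\fM_u$-bimodule.
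\end{lemma}
\begin{proof}
(a) Here $h(P,Q)=-PQ$, so that $\cD_{PQ}=-\{P,[Q,\cdot]\}$ by (\ref{casc}). Since $\ad P\ad Q\in\fT$, both $P[Q,\cdot]$ and $[Q,\cdot]P$ are in $\fT$. The projection $\cP_v$ is a polynomial, without a constant term, in the Casimir operator of $\ad\fp_v$. Hence $P\cP_v(\cdot)$ and $\cP_v(\cdot)P$ are in $\fT$. It remains to note that $\fp_u$ generates $\fM_u$.

(b) Let $Y\in\fM_v$ and $\xi\in\cW$. Applying (\ref{leibniz}) to $Y\xi$ and $\xi Y$ shows that $\cW$ contains the products of $\xi$ with $\cD_{PQ}Y=[K_-(P,Q),Y]$ on either side. The algebra of two-sided multipliers of $\cW$ thus contains these commutators and $\fM_v$, and hence their slices over $v$. These slices span the $u$-legs of $K_-$, because no nonzero $v$-leg commutes with all $Y$.
\end{proof}

We call a set $R$ of vertices \emph{erasable} if all slices over $R$ preserve $\cV$. Put $\cV^R:=\cV\cap\fM_{R^c}$. If $R$ is erasable and all slices over a disjoint set $S$ preserve $\cV^R$, then $R\cup S$ is erasable.

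\begin{lemma}\label{lem:twoway}
Let $R$ be erasable, $u\in R$ and $v\notin R$. If $u\to v$ and $v\to u$, then $R\cup\{v\}$ is erasable.
\end{lemma}
\begin{proof}
Let $\fs$ consist of the traceless $Y\in\fM_v$ for which $\ad Y$ preserves $\cV^R$. It is simple by Lemma~\ref{lem:simple}(b). For $P,P'\in\fp_u$ and $Q,Q'\in\fp_v$, write
\[
 K_-(P,Q)=\sum_jZ_j\ox Y_j,\qquad K_+(P',Q')=\sum_kZ_k'\ox Y_k',
\]
with linearly independent first factors in each sum. For $\xi\in\cV^R$, formula (\ref{ports}) gives $\cD_{PQ}\xi=\sum_jZ_j[Y_j,\xi]\in\cV$. Slicing over $R$ shows that $Y_j\in\fs$. Since $K_+-K_-$ takes values in $\fp_u\ox\fp_v$, the $Y_k'$ are also in $\fs$.

For $Z\in\fM_u$ and $\eta\in\cV^R$, it follows from (\ref{ports}) and (\ref{leibniz}) that
\[
 \cD_{P'Q'}(Z\eta)=[K_+(P',Q'),Z]\eta+Z[K_-(P',Q'),\eta]+[P',Z][\eta,Q'] .
\]
The last two terms lie in $\fM_u\ox\cV^R$. Slicing $\cD_{P'Q'}\cD_{PQ}\xi$ by a functional $f$ therefore shows that $\cV^R$ is preserved by
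\[
 \xi\mapsto\sum_{j,k}f([Z_k',Z_j])\,Y_k'[Y_j,\xi].
\]
We have $2Y'[Y,\cdot]=\ad Y'\ad Y+\frac12\ad\{Y,Y'\}+\cQ_{Y\wedge Y'}$. Thus Lemma~\ref{lem:cool}, applied to $\cV^R$ and $\fs$, completes the proof unless
\begin{equation}\label{bad}
 \sum_{j,k}[Z_k',Z_j]\ox[Y_k',Y_j]=0\qquad\text{for all}\ P,P',Q,Q' .
\end{equation}
We will show that (\ref{bad}) forces $K_+=0$ or $K_-=0$, contrary to the hypothesis.

Let $\psi\in\fH_u$ be a unit highest weight vector. For a simple root $\alpha$ of $\fp_u$, put
\[
 f_\alpha:=e_\alpha^\dagger,\qquad x_\alpha:=[e_\alpha,f_\alpha],\qquad
 n_\alpha:=\|f_\alpha\psi\|^2=\langle\psi,x_\alpha\psi\rangle .
\]
Equivariance gives $K_\pm(x_\alpha,Q)=[e_\alpha,K_\pm(f_\alpha,Q)]=[K_\pm(e_\alpha,Q),f_\alpha]$. Hence the following partial matrix elements, with values in $\fM_v$, coincide:
\[
 \kappa_\alpha^\pm(Q):=\langle\psi|K_\pm(x_\alpha,Q)|\psi\rangle
 =\langle f_\alpha\psi|K_\pm(f_\alpha,Q)|\psi\rangle
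 =\langle\psi|K_\pm(e_\alpha,Q)|f_\alpha\psi\rangle .
\]
They vanish if $n_\alpha=0$.

Suppose $n_\alpha>0$, and take $P=f_\alpha$, $P'=e_\alpha$. The $Z_j$ and $Z_k'$ can be chosen of weights $-\alpha$ and $\alpha$, so that $Z_j\psi\in\mC f_\alpha\psi$ and $Z_k'\psi=0$. The expectation of (\ref{bad}) in $\psi$ is then $[\kappa_\alpha^+(Q'),\kappa_\alpha^-(Q)]/n_\alpha=0$. If both maps $\kappa_\alpha^\pm$ were nonzero, each range would generate $\fM_v$ by Lemma~\ref{lem:simple}(a), and they could not commute. Thus $\kappa_\alpha^{\epsilon(\alpha)}=0$ for some sign $\epsilon(\alpha)$.

Condition (\ref{bad}) is symmetric in the two factors. With a unit highest weight vector $\psi'\in\fH_v$, we likewise obtain a sign $\epsilon(\gamma)$ for each simple root $\gamma$ of $\fp_v$ with $n_\gamma>0$. The expectations of $K_+(x_\alpha,x_\gamma)$ and $K_-(x_\alpha,x_\gamma)$ in $\psi\ox\psi'$ differ by $2n_\alpha n_\gamma\neq0$. They cannot both vanish, and hence $\epsilon(\alpha)=\epsilon(\gamma)$. Each vertex has at least one such root, so that all the signs have a common value $\epsilon$.

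It follows that $\langle\psi|K_\epsilon(P,Q)|\psi\rangle=0$ for all $P$ in the Cartan subalgebra. For root vectors $P$, this holds by weight considerations. By equivariance, the same is true with $g\psi$ in place of $\psi$, for any $g\in G_u$. Lemma~\ref{lem:simple}(c) now gives $K_\epsilon=0$.
\end{proof}

\begin{lemma}\label{lem:comp}
A strongly connected component of the graph is erasable if it contains a vertex $v_0$ with $\beta(w_{v_0})\neq0$.
\end{lemma}
\begin{proof}
The set $\{v_0\}$ is erasable by (\ref{twobody}) and Lemma~\ref{lem:cool}. Let $R\ni v_0$ be maximal among the erasable sets which induce a strongly connected subgraph, and suppose it is not the whole component. By Lemma~\ref{lem:twoway}, all edges between $R$ and its complement are one-way. There is a path
\[
 u\to v_1\to\ldots\to v_q\to u',\qquad u,u'\in R,
\]
through a nonempty set $S:=\{v_1,\ldots,v_q\}$ of distinct vertices outside $R$. Since $R\cup S$ is strongly connected, it suffices to prove that it is erasable. Fix a nonzero $P_0\in\fp_{u'}$ and define
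\[
 \cW:=\{\xi\in\fM_{R^c}:\ P_0\xi\in\cV\}.
\]
As $R$ is erasable, $\cW\subset\cV^R$. This subspace is preserved by the maps $\ad\fp_v$ and $\cD_{PQ}$ attached to vertices outside $R$. Lemma~\ref{lem:mult}(a) for the edge $v_q\to u'$ makes it an $\fM_{v_q}$-bimodule. Applying Lemma~\ref{lem:mult}(b) backwards along the path, we find that $\cW$ is an $\fM_S$-bimodule. We claim that
\begin{equation}\label{into}
 \cP_{v_j}\cV^R\subset\cW,\qquad j=1,\ldots,q .
\end{equation}

The subspace $\cP_{v_1}\cV$ of $\cV$ is an $\fM_u$-bimodule by Lemma~\ref{lem:mult}(a). It is preserved by the maps attached to $R$, since they commute with $\cP_{v_1}$. Every vertex of $R$ has a path to $u$ within $R$, and so this subspace is an $\fM_R$-bimodule by Lemma~\ref{lem:mult}(b). This proves (\ref{into}) for $j=1$.

Suppose (\ref{into}) holds for some $j<q$. Let $\xi\in\cV^R$ and $\eta:=\cT_{v_j}\xi$, so that $\xi-\eta\in\cW$. For the edge $v_j\to v_{j+1}$, the element $\cD_{PQ}\eta=[K_-(P,Q),\eta]$ of $\cV^R$ is fixed by $\cP_{v_j}$ and hence lies in $\cW$. Slicing over $v_j$ gives $[Y,\eta]\in\cW$ for every $v_{j+1}$-leg $Y$ of $K_-$. Since these legs generate $\fM_{v_{j+1}}$ and $\cW$ is a bimodule, the same holds for all $Y\in\fM_{v_{j+1}}$. Thus $\eta-g\eta g^\dagger\in\cW$ for $g\in G_{v_{j+1}}$, and averaging gives $\cP_{v_{j+1}}\eta\in\cW$. As $\cP_{v_{j+1}}(\xi-\eta)\in\cW$ too, the claim holds for $j+1$.

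By (\ref{into}), $\xi-\cT_S\xi\in\cW$ for every $\xi\in\cV^R$. A slice over $S$ preserves $\cW$ and multiplies $\cT_S\xi\in\cV^R$ by a scalar. It therefore preserves $\cV^R$, and $R\cup S$ is erasable.
\end{proof}

\section{Quantisation of the residual CCRs}\label{sec:quant}

The graph provides the series decomposition announced in Section~\ref{sec:series}. This step does not need (N).

\begin{theorem}\label{th:struct}
Under (S), the system has a series decomposition with $\cV\perp\fM_\bullet$. For this decomposition, $\dim\fH_\circ=r$.
\end{theorem}
\begin{proof}
Take the strongly connected components as stages, ordered so that no edge leads to an earlier stage. Write $L=\sum_vL^{(v)}$, with the entries of $L^{(v)}$ in $\fp_v$. For $u$ in an earlier stage than $v$, we have $w_{uv}=\sum_{j,k}J_{jk}L_j^{(u)}\wedge L_k^{(v)}$. Either $\fL_{\{u,v\}}=0$, or $K_+=0$ and $h(P,Q)=-PQ$. In both cases, $H_{uv}=L^{(v)\rT}JL^{(u)}$. Hence (\ref{twobody}) has the form (\ref{series}).

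Since $\beta(w_{uv})=0$ for all pairs, every non-unital stage contains a vertex with $\beta(w_v)\neq0$. By Lemma~\ref{lem:comp}, all slices over $\fH_\bullet$ preserve $\cV$. So does the normalised trace over $\fH_\circ$. Their composition maps $\cV$ into $\cV\cap\mC I=0$, and therefore $\cV\perp\fM_\bullet$.

Consider any other series decomposition, with the unital factor $\fH_\circ'$. By Lemma~\ref{lem:series}, the traceless elements of $\fM_\circ'$ are orthogonal to $\fM_\bullet$. The normalised trace thus factorises on products of elements of $\fM_\bullet$ and $\fM_\circ'$. The products of orthogonal bases of these algebras are then nonzero and mutually orthogonal. Hence $\dim\fH_\bullet\dim\fH_\circ'\leq d$, that is, $\dim\fH_\circ'\leq\dim\fH_\circ$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose (S) and (N) hold, and let $r$ be the divisor of $d$ defined by (\ref{r}). Then the mean square (\ref{C}) of the two-point commutators satisfies
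\[
 \lim_{t\to+\infty}C(t)=1-\frac1{r^2},
\]
and the convergence is exponential. The operator $\Lambda$ is Hurwitz if $r=1$ and has zero spectral abscissa otherwise.
\end{theorem}
\begin{proof}
Take the decomposition from Theorem~\ref{th:struct}, and let $\cT$ be the slice by the normalised trace over $\fH_\circ$. Then $\cT I=I$ and $\cT\cV=0$. In terms of the $r^2$ Weyl unitaries $V_\nu$ on $\fH_\circ$,
\[
 \cT\xi=\frac1{r^2}\sum_\nu V_\nu^\dagger\xi V_\nu .
\]
One of these unitaries is the identity. The others are traceless and belong to $\check\cV$ by Lemma~\ref{lem:series}. Thus (\ref{cert}) holds with $p=1/r^2$, and Theorem~\ref{th:limit} applies.
\end{proof}

Condition (S) was used only to ensure (I) and the irreducibility of $\fp$. Theorems~\ref{th:struct} and \ref{th:main} remain true with these two properties in its place.

\section{Writing quantum states from the field}\label{sec:write}

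We now allow arbitrary input states. Let the system start in the state $I/d$, and let a reference system $\mC^q$ be maximally entangled with a $q$-dimensional subspace of $\fF$. At a time $t$, a decoding channel with output space $\mC^q$ is applied to the system. Denote by $F_q$ the supremum of the resulting entanglement fidelity over all times, encodings and decodings.

\begin{theorem}\label{th:write}
Under (S), $F_q\leq(d/(rq))^2$ for every $q$, and $F_{d/r}=1$.
\end{theorem}
\begin{proof}
Use the decomposition from Theorem~\ref{th:struct}. Let $\sigma$ be the state of the reference and the system at time $t$. By Lemmas~\ref{lem:trace} and \ref{lem:series}, its marginal on $\mC^q\ox\fH_\circ$ is maximally mixed. The average of $\sigma$ over the $(d/r)^2$ Weyl unitaries of $\fH_\bullet$ is thus $I/(qd)$, and so $\sigma\preccurlyeq(d/r)^2I/(qd)$. Any decoding of $I/(qd)$ has fidelity $1/q^2$. This proves the upper bound.

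Now let $q=d/r>1$. By (O), the Lie algebra $\fg$ generated by the $L_k$ is the direct sum of the algebras $\fg^{(s)}$ generated by the $L_k^{(s)}$. Each of them is irreducible on its stage. Let $G^{(s)}$ be the corresponding compact groups.

Consider the series connection of the non-unital stages alone. It satisfies (S), and we claim that its subspace $\cV_\bullet$ is zero. This subspace is preserved by $\ad\fg^{(s)}$ and by the normalised trace over stage $s$. It is also preserved by $\cG_s$, since averaging (\ref{Gseries}) over the groups of the other stages gives $\cG_s$ plus a polynomial in $\ad\fg$. Lemma~\ref{lem:series} and Theorem~\ref{th:struct} give $\cV_s=0$. This means that the compositions of the trace with words in $\cG_s$ and $\ad L_k^{(s)}$ span the dual of $\fM_s$. All slices therefore preserve $\cV_\bullet$, and the claim follows.

Let $\cK_\bullet$ be the generator (\ref{two}) of this connection in a thermal field with $\theta=2$, and let $\rho_\bullet$ be its invariant state. Let $E_{jk}\in\fM_\bullet$ be matrix units for an eigenbasis of $\rho_\bullet$, with eigenvalues $\rho_j$. For the original system, put
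\[
 \tau:=\frac1d\Tr,\qquad\Gamma_t:=\sum_{j,k}E_{jk}\ox\tau(E_{jk}(t))\succcurlyeq0,\qquad\gamma:=\sup_t\|\Gamma_t\| .
\]
If the decoding discards $\fH_\circ$, a unit vector $\varphi\in\mC^q\ox\fF$ yields the fidelity $\langle\varphi,\Gamma_t\varphi\rangle/q$. A vector with fidelity close to one has a nearly maximally mixed reference marginal, and so is close to a maximally entangled vector. It thus suffices to prove that $\gamma\geq q$.

In a coherent field state with piecewise constant amplitude, (\ref{two}) holds with $\re^{t\cK}$ replaced by a product $\mathcal{N}$ of exponentials
\[
 \exp\Big(s\Big(\cK+\sum_ka_k\Delta_k\Big)\Big),\qquad \Delta_k:=\delta_k\ox\id+\id\ox\delta_k ,
\]
with arbitrary $s\geq0$ and real $a_k$. Evaluating the inequality $\Gamma_t^2\preccurlyeq\gamma\Gamma_t$ in this state, with the weight $\rho_\bullet^{-1}$ on the reference, gives
\begin{equation}\label{ineq}
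 (\tau\ox\tau)\mathcal{N}\Big(\sum_{j,k}\rho_j^{-1}E_{jk}\ox E_{kj}\Big)
 \leq\gamma\,(\tau\ox\tau)\mathcal{N}(\rho_\bullet^{-1}\ox I).
\end{equation}
This extends to all $\mathcal{N}$ in the closed convex hull of such products, which is a semigroup.

Short strong pulses show that the semigroup contains every $\re^{a\Delta_k}$. It therefore contains the simultaneous conjugations of both factors by elements of the $G^{(s)}$. By Gaussian averaging, it contains $\re^{s\Delta_k^2}$. By the Lie-Trotter formula, it contains $\re^{s\bar\cK}$, where $\bar\cK$ is the average of $\cK+\frac12\sum_k\Delta_k^2$ over the groups of the unital stages. On $\fM_\bullet\ox\fM_\bullet$, this average equals $\cK_\bullet$, because the cross terms of (\ref{Gseries}) involving a unital stage average to zero.

Hence (\ref{ineq}) holds with $\mathcal{N}=\re^{s\cK_\bullet}$. Let $s\to+\infty$. Since $\cV_\bullet=0$, Lemma~\ref{lem:forget} allows $\tau$ to be replaced with $\Tr(\rho_\bullet\,\cdot)$ in the limit. The left-hand side then tends to $q^2$ by (\ref{C2}) and Theorem~\ref{th:limit}, and the right-hand side tends to $\gamma q$. Thus $\gamma\geq q$.
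\end{proof}

\section{Particular classes of systems}\label{sec:cases}

\emph{Indecomposable systems.} Suppose (S) and (N) hold and there is no series decomposition with $N>1$, as is always the case for prime $d$. Then $r=1$ if $b\neq0$, and $r=d$ if $b=0$. The fate of the CCRs is thus decided by the constant drift vector $b$, which does not enter the formula for the two-point commutators in \cite{VP}. For a thermal qubit, this agrees with the slowest rate in \cite{SGG}, which vanishes when the upward and downward transition rates are equal.

\emph{Networks of qubits.} Let each qubit have its own thermal channels, coupled irreducibly to it, and let $H$ be arbitrary. By (O), the stages of any series decomposition are groups of qubits. They share no channels, and so do not interact. Hence $r=2^k$, where $k$ is the number of qubits which are not linked to a non-unitally coupled qubit by a chain of terms in the Pauli expansion of $H$.

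\emph{Thermal generators.} Suppose (S) and (N) hold and each $\rho c_l\rho^{-1}$ is a multiple of $c_l$, as for the weak-coupling generators of Davies \cite{D}. Then $\ad\ln\rho$ is a derivation of the semisimple irreducible algebra $\fg$, so that $\ln\rho\in\fg+\mC I$. Thus $\rho$ is a product over the stages. Since it annihilates $\cV$, its factor on $\fH_\circ$ is maximally mixed. Therefore, $r$ divides the multiplicity of every eigenvalue of $\rho$. In particular, a single nondegenerate level of the Gibbs state guarantees that the CCRs decay in mean square.

\emph{Degenerate noise.} The conclusion that the CCRs decay for $r=1$ can fail without (N). Take $d=3$, one jump operator $c$, and
\[
 c=|0\rangle\langle2|+|1\rangle\langle1|+|1\rangle\langle2|,\qquad
 H=\tfrac i2\big(|1\rangle\langle2|-|2\rangle\langle1|\big).
\]
The vector $|0\rangle$ spans $\ker c$ and is cyclic for $c,c^\dagger$, so that (S) holds. As $c$ is not normal, $r=1$. In the vacuum, $U$ fixes $|0\rangle\ox\Upsilon$. Also, $|1\rangle$ is an eigenvector of both $c$ and $iH-\frac12c^\dagger c$, whence $U^\dagger(|1\rangle\ox\Upsilon)\in|1\rangle\ox\fF$. For $\xi=|1\rangle\langle0|$ and $\eta=|0\rangle\langle0|$, the commutator $[\xi(t),\eta]$ therefore has mean square one at all times in the invariant state $|0\rangle\langle0|$. At any positive temperature, it decays by Theorem~\ref{th:main}.

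\section{Concluding remarks}\label{sec:conc}

For finite-level systems with irreducible coupling and nondegenerate noise, we have computed the part of the two-point CCRs which survives at large times. It takes only the values $1-1/r^2$, where $r$ is the total dimension of the unital stages of the system. The complementary dimension $d/r$ is the number of levels which can be written from the field. A continuous change of the Hamiltonian or the couplings within this class can therefore alter the residual CCRs only in jumps.

We have not proved the quantisation law under (I) and (N) alone. When the Lie algebra $\fp$ is reducible, our results give the existence of the limit, its independence of the temperature, and the gap between $0$ and $1/2$. Whether values other than $1-1/r^2$ occur in that case remains open. Systems with an operator-valued scattering matrix are also outside the scope of the proofs.

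\begin{thebibliography}{99}

\bibitem{BG} D.Burgarth, and V.Giovannetti, Full control by locally induced relaxation, \emph{Phys. Rev. Lett.}, vol. 99, 2007, 100501.

\bibitem{CNV} P.Caputa, T.Numasawa, and A.Veliz-Osorio, Scrambling without chaos in RCFT, arXiv:1602.06542, 2016.

\bibitem{D} E.B.Davies, Markovian master equations, \emph{Commun. Math. Phys.}, vol. 39, 1974, pp. 91--110.

\bibitem{G04} R.Gohm, \emph{Noncommutative Stationary Processes}, Springer, Berlin, 2004.

\bibitem{G05} R.Gohm, A probabilistic index for completely positive maps and an application, \emph{J. Operator Theory}, vol. 54, 2005, pp. 339--361.

\bibitem{GHK} R.Gohm, F.Haag, and B.K\"ummerer, Universal preparability of states and asymptotic completeness, \emph{Commun. Math. Phys.}, vol. 352, 2017, pp. 59--94.

\bibitem{GKL} R.Gohm, B.K\"ummerer, and T.Lang, Non-commutative symbolic coding, \emph{Ergodic Theory Dynam. Systems}, vol. 26, 2006, pp. 1521--1548.

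\bibitem{GJ} J.Gough, and M.R.James, The series product and its application to quantum feedforward and feedback networks, \emph{IEEE Trans. Automat. Contr.}, vol. 54, 2009, pp. 2530--2544.

\bibitem{GZP} J.Gu, G.Zhang, and I.R.Petersen, On the structure of quantum finite-level systems: decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements, arXiv:2610.30616, 2026.

\bibitem{HC} M.Hasen\"ohrl, and M.C.Caro, On the generators of quantum dynamical semigroups with invariant subalgebras, arXiv:2202.06812, 2022.

\bibitem{HP} R.L.Hudson, and K.R.Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.}, vol. 93, 1984, pp. 301--323.

\bibitem{H} J.E.Humphreys, \emph{Introduction to Lie Algebras and Representation Theory}, Springer, New York, 1972.

\bibitem{J} V.F.R.Jones, Index for subfactors, \emph{Invent. Math.}, vol. 72, 1983, pp. 1--25.

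\bibitem{K} B.Kostant, Eigenvalues of a Laplacian and commutative Lie subalgebras, \emph{Topology}, vol. 3, suppl. 2, 1965, pp. 147--159.

\bibitem{KM} B.K\"ummerer, and H.Maassen, A scattering theory for Markov chains, \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol. 3, 2000, pp. 161--176.

\bibitem{PP} M.Pimsner, and S.Popa, Entropy and index for subfactors, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 19, 1986, pp. 57--106.

\bibitem{S} H.Spohn, An algebraic condition for the approach to equilibrium of an open $N$-level system, \emph{Lett. Math. Phys.}, vol. 2, 1977, pp. 33--38.

\bibitem{SGG} S.V.Syzranov, A.V.Gorshkov, and V.Galitski, Out-of-time-order correlators in finite open systems, \emph{Phys. Rev. B}, vol. 97, 2018, 161114.

\bibitem{VKL} L.Viola, E.Knill, and S.Lloyd, Dynamical decoupling of open quantum systems, \emph{Phys. Rev. Lett.}, vol. 82, 1999, pp. 2417--2421.

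\bibitem{VP} I.G.Vladimirov, and I.R.Petersen, Measuring decoherence by commutation relations decay for quasilinear quantum stochastic systems, arXiv preprint, October 2022.

\bibitem{VP2} I.G.Vladimirov, and I.R.Petersen, Moment dynamics and observer design for a class of quasilinear quantum stochastic systems, \emph{SIAM J. Control Optim.}, vol. 60, 2022, pp. 1223--1249.

\bibitem{ZGPG} G.Zhang, S.Grivopoulos, I.R.Petersen, and J.E.Gough, The Kalman decomposition for linear quantum systems, \emph{IEEE Trans. Automat. Contr.}, vol. 63, 2018, pp. 331--346.

\end{thebibliography}
\end{document}
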